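# The Space Complexity of Spectral Queries Over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix sketch replaces a stream of rows $A\in\mathbb R^{n\times d}$ by a small matrix $B$ with $\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2$. On a sliding window whose rows have squared norms in $[1,R]$, the optimal space for this task is of order $(d/\varepsilon)\log R$. Many applications, however, only ask for quantities that do not depend on the coordinate system, such as eigenvalues, the spectral distance between two windows, or the angles between their principal subspaces.

This paper shows that such queries take space of order $\min\{d/\varepsilon,1/\varepsilon^2\}\log R$, up to the word size and factors polylogarithmic in $1/\varepsilon$. The lower bound holds for randomized algorithms that estimate only the top eigenvalue. Its proof also shows that approximating the top eigenvalue within any constant factor below 2 takes $\Omega(d^2)$ bits, even when rows never expire. The upper bound is a dimension-free sketch that recovers the covariance matrices of several windows up to one common rotation. It processes a row $a$ in time $O(\mathrm{nnz}(a))+\tilde O(\varepsilon^{-2}\log 2R)$.

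## 1. INTRODUCTION

Text, traffic and sensor data often arrive as the rows of a large matrix, of which only the recent rows matter. Wei et al. [25] introduced matrix sketching over sliding windows for this setting. Yin et al. [26] later gave the DS-FD algorithm, which uses $O((d/\varepsilon)\log R)$ words, and proved a lower bound of the same order for deterministic algorithms.

**Motivations.** That lower bound relies on the size of the output: the input is decoded from the $d$-dimensional rows of $B$. It says nothing about a user who only wants to know how much variance the first principal component explains. Writing down one principal direction takes $d$ numbers. Can such questions be answered without storing any direction? Conversely, is a single number ever as expensive as the whole sketch?

**A concrete application: change detection.** The main application in [25] compares the PCA of a sliding *test window* with that of a fixed *reference window*. The answer is a distance or a list of angles, and rotating both windows together does not change it. The two spectra do not determine the answer, because the principal directions can move while the eigenvalues stay fixed. A sketch for this task must preserve the relative position of the two covariance matrices.

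**Terminologies and notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse, and $\lambda_1(X)$ for the top eigenvalue. A row $a\in\mathbb R^{1\times d}$ has $\mathrm{nnz}(a)$ nonzero entries and satisfies $1\le\|a\|^2\le R$.

A *sequence-based* window consists of the last $N$ rows. A *time-based* window consists of the rows with timestamps in $[t-\Delta,t]$, of which there are at most $N$. The *mass* of a window $A$ is $\|A\|_F^2$. Streams and queries are independent of the algorithm's random choices. The notation $\tilde O$ hides factors polynomial in $\log(1/\varepsilon)$ and in the number $q$ of windows being compared. In our applications $q\le2$.

**Problem definition.** We consider two problems. In *top eigenvalue estimation*, the algorithm must return $\lambda_1(A^TA)\pm\varepsilon\|A\|_F^2$ for the current window, with probability at least $2/3$.

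In *sketching up to rotation*, the algorithm returns a short *digest* of the current window on request. From the digests of $q$ windows $A_1,\dots,A_q$, possibly taken at different times, it must compute matrices $B_1,\dots,B_q$ with a common number $\ell\le d$ of columns. With probability at least $2/3$, there must be one matrix $Q\in\mathbb R^{d\times\ell}$ with orthonormal columns such that

$$\|A_i^TA_i-QB_i^TB_iQ^T\|\le\varepsilon\|A_i\|_F^2\qquad\text{for all }i.\tag{1}$$

This is the covariance error of [25], except that the algorithm need not know $Q$. The second problem contains the first.

**Our contributions.** The two problems have essentially the same complexity.

**Theorem 1.1** *Let $q$ be a constant, let $d$, $1/\varepsilon$ and $R$ exceed an absolute constant, and let $\varepsilon N\ge\ln R$. On sequence-based windows, each of the two problems requires*
$$\Omega\big(\min\{d/\varepsilon,\,1/\varepsilon^2\}\cdot\log R\big)$$
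*bits and can be solved with $\tilde O(\min\{d/\varepsilon,1/\varepsilon^2\}\cdot\log R)$ words. On time-based windows, the same holds with $\log\varepsilon NR$ in place of $\log R$.*

The theorem combines DS-FD with two new results.

- **Lower bounds** (Section 4). For $d\le1/\varepsilon$, one eigenvalue is as expensive as the explicit sketch, up to the word size, and randomization does not help. The main step is an $\Omega(d^2)$ one-way communication bound for deciding whether two subspaces intersect or are far apart.
- **The DI-ST sketch** (Sections 5 and 6). For $d\ge1/\varepsilon$, the number of words no longer depends on $d$. Randomly projecting the rows to $O(\varepsilon^{-2})$ dimensions and then sketching them would cost $\varepsilon^{-3}\log R$ words. DI-ST reaches the optimal exponent 2.

| method | space | update time | output |
|---|---|---|---|
| AeroSketch [27] | $(d/\varepsilon)\log R$ | $(d/\varepsilon)\log d\log R$ | explicit $B$ |
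| projection, then [27] | $\varepsilon^{-3}\log R$ | $\mathrm{nnz}(a)+\tilde O(\varepsilon^{-3})\log R$ | eigenvalues |
| **DI-ST** | $\tilde O(\varepsilon^{-2})\log R$ | $\mathrm{nnz}(a)+\tilde O(\varepsilon^{-2})\log R$ | guarantee (1) |
| deterministic lower bound [26] | $(d/\varepsilon)\log R$ | | explicit $B$ |
| **randomized lower bound** | $\min\{d/\varepsilon,\varepsilon^{-2}\}\log R$ | | $\lambda_1$ only |

Table 1: Bounds for sequence-based windows, omitting constants. Upper bounds count words and lower bounds count bits.

## 2. RELATED WORK

**Streaming matrix sketching.** Frequent Directions achieves covariance error $\varepsilon$ with $O(d/\varepsilon)$ words [12]. Andoni and Nguyen [3] estimate large eigenvalues from a two-sided random projection. Swartworth and Woodruff [21] obtain all eigenvalues of a symmetric matrix $X$ to within $\varepsilon\|X\|_F$ from $O(\varepsilon^{-4})$ linear measurements. In [22] they use embeddings that are more accurate on the eigenspaces of larger eigenvalues. We use this idea too, but we also *store* less about the less important subspaces, in the spirit of multilevel Monte Carlo [13].

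**Sliding window algorithms.** Exponential histograms [10] and dyadic intervals [4] underlie the LM and DI frameworks of [25]. DS-FD [26] uses $O((d/\varepsilon)\log R)$ words on sequence-based windows and $O((d/\varepsilon)\log\varepsilon NR)$ words on time-based windows. AeroSketch [27] improves its update time. Braverman et al. [6] obtain relative error by row sampling. All of these store $d$-dimensional rows. A remark in Appendix B.1 of [25] suggests replacing every row of the window by a short random sketch. This loses the coordinates, and (1) describes what can still be recovered.

**Lower bounds.** Li and Woodruff [15] show that a *linear* sketch for the operator norm needs $\Omega(d^2)$ measurements. This does not cover nonlinear algorithms such as Frequent Directions. For general algorithms on row streams, quadratic bounds are known for outputting a vector, either an approximate null vector [9] or a top eigenvector [19]. We know of no earlier quadratic bound for the top eigenvalue in this model.

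Our hard problem is a form of the linear subspace distance problem of Raz and Shpilka [20]. The idea that a short message reveals little about a random direction of a subspace appears in [9]. Averages of a density over a random subspace were studied by Klartag and Regev [14].

## 3. PRELIMINARIES

**Fast embeddings.** Let $D$ be a power of two, and define three matrices.

- $C\in\mathbb R^{D\times d}$ is a CountSketch matrix [7]. Each column has a single $\pm1$ entry, whose position and sign come from independent 4-wise independent hash functions.
- $\Sigma$ is a $D\times D$ diagonal matrix of independent random signs.
- $H$ is the $D\times D$ Hadamard matrix with entries $\pm1$, used as in [1].

A *fast sign matrix* $S$ consists of rows of $H\Sigma C$ sampled uniformly and independently. Let $S^{(m)}$ denote its first $m$ rows, divided by $\sqrt m$. The next lemma is standard (compare [8]), and is proved in Appendix A.

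**Lemma 3.1** *Let $\beta,\delta\in(0,1)$, $k\ge1$ and $\Lambda=72\ln^2(8D/\beta)$. Fix a matrix $M$ with $\|M\|\le1$ and $\|M\|_F^2\le k$. If $D\ge32k^2/(\beta\delta^2)$ and $m\ge\Lambda k/\delta^2$, then with probability at least $1-\beta$,*
$$\|(S^{(m)}M)^T(S^{(m)}M)-M^TM\|\le\delta.$$

**Nyström approximation.** For a positive semidefinite (PSD) matrix $X$ and any matrix $G$ with $d$ columns, let $X\langle G\rangle=XG^T(GXG^T)^+GX$. This approximation is used for streams in [24]. We need the following known bound (compare [17]).

**Lemma 3.2** *Let $\lambda>0$ and $M=X^{1/2}(X+\lambda I)^{-1/2}$. If $\|M^T(G^TG-I)M\|\le1/2$, then $0\preceq X-X\langle G\rangle\preceq\lambda I$.*

*Proof.* Let $\Pi$ be the projector onto the range of $X^{1/2}G^T$. Then $X-X\langle G\rangle=X^{1/2}(I-\Pi)X^{1/2}$, which is PSD and has norm $\|(I-\Pi)X(I-\Pi)\|$. The hypothesis gives $X^{1/2}G^TGX^{1/2}\succeq(X-\lambda I)/2$. The left side vanishes on every unit vector $u$ with $\Pi u=0$, so $u^TXu\le\lambda$ for such $u$. □

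## 4. LOWER BOUNDS

We state the results and the main idea here, and give the proofs in Appendix B. The algorithms may use a read-only random string free of charge.

**A quadratic lower bound for streams.** Storing $A^TA$ is essentially optimal, even for a rough estimate of its norm.

**Theorem 4.1** *Fix $\gamma\in(0,1)$. Suppose a one-pass algorithm reads at most $d$ unit rows in $\mathbb R^d$ and, with probability $2/3$, returns a number between $\lambda_1(A^TA)$ and $(2-\gamma)\lambda_1(A^TA)$. Then it uses $\Omega(d^2)$ bits.*

**A lower bound for sliding windows.** A window can hold many copies of the hard instance at once.

**Theorem 4.2** *Under the assumptions of Theorem 1.1, top eigenvalue estimation requires $\Omega(\min\{d/\varepsilon,\varepsilon^{-2}\}\log R)$ bits on sequence-based windows and $\Omega(\min\{d/\varepsilon,\varepsilon^{-2}\}\log\varepsilon NR)$ bits on time-based windows.*

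Both theorems come from one communication problem. Alice holds a standard Gaussian $n\times m$ matrix $W$. Bob holds an $n\times m$ matrix $W'$, drawn in one of two ways.

- In the *null* case, $W'$ is an independent standard Gaussian matrix.
- In the *planted* case, $W'=Wvv'^T+W''(I-v'v'^T)$. Here $v,v'$ are uniform unit vectors in $\mathbb R^m$ and $W''$ is standard Gaussian, all independent.

In the planted case, both column spaces contain the vector $x=Wv=W'v'$. Neither player knows $x$.

**Lemma 4.1** *For every $\alpha\in(0,1/100]$ there is $c>0$ such that the following holds for all large $n$ and $m=\lfloor\alpha n\rfloor$. Let $M$ be a random variable with mutual information $I(W;M)\le cn^2$, and draw $W'$ with fresh randomness. Then the null and planted laws of $(M,W')$ have total variation distance at most $1/10$.*

The message carries only about $cn/\alpha$ units of information on $x$. This alone is not enough, since a player who knew $x$ could let Bob test membership with far fewer bits. We also use that, given Alice's entire input, $x$ remains spread over an $m$-dimensional subspace. Together, these two facts bound the second moment of a truncated likelihood ratio.

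## 5. THE STAIRCASE SKETCH

This section gives a linear sketch, called ST, from which several PSD matrices can be recovered up to a common rotation. The space given to each matrix is roughly proportional to its trace, which is what Section 6 needs.

### 5.1 Algorithm Description

**High Level Ideas.** Up to a small remainder, a PSD matrix of trace 1 is a sum of logarithmically many layers. Layer $j$ has rank $\tilde O(2^j)$ and norm $O(2^{-j})$. To place this layer with error $\varepsilon$, we need the geometry of its range only to accuracy $\varepsilon2^j$. This takes $\tilde O(2^j/(\varepsilon2^j)^2)$ random coordinates per vector, so every layer costs $\tilde O(\varepsilon^{-2})$ numbers.

The layers must then be assembled in a single coordinate system, without letting the coarse ones disturb the accurate ones. We do this by a Gram–Schmidt process that uses fewer coordinates at each stage. Gram–Schmidt with one fixed sketched inner product is studied in [5]. Successive regression on shrinking samples goes back to Anderson [2].

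**Data Structure.** For an integer $J\ge1$, set
$$\eta=2^{-J},\qquad P=2q(J+1),\qquad\beta=\frac1{10J(P+1)}.$$
Let $D$ be the smallest power of two with $D\ge32(60\Lambda q/\eta)^2/\beta$, where $\Lambda$ is as in Lemma 3.1. Set $h=\lceil4000\Lambda^3q/\eta^2\rceil$. Both $D$ and $h$ are at most $\eta^{-2}\,\mathrm{poly}(q,J)$.

Draw two independent fast sign matrices $S$ and $G$ with $h$ rows each. All sketches share them. The *staircase of area* $h'\le h$ of a PSD matrix $X$ consists of the entries
$$(SXG^T)_{xy}\ \text{ and }\ (GXG^T)_{xy}\qquad\text{with }xy\le h'.$$
It has $O(h'\log h)$ entries and is linear in $X$. We can reduce its area at any time by discarding entries.

**Query algorithm.** The input describes PSD matrices $X_1,\dots,X_p$, where $p\le P$. Their traces $\tau_b\le1$ are known and satisfy $\sum_b\tau_b\le q$. For each $X_b$ we have a staircase of area $h\tau_b$. For $0\le j\le J$, define
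$$r_{b,j}=\begin{cases}\lceil4\Lambda\tau_b2^j\rceil&\text{if }\tau_b2^j>1,\\0&\text{otherwise,}\end{cases}\qquad k_j=5\Lambda q2^j,\qquad\delta_j=\frac{\eta2^j}{12},\qquad m_j=\left\lceil\frac{\Lambda k_j}{\delta_j^2}\right\rceil.$$

The *generators of stage $j$* are the first $r_{b,j}$ columns of $X_bG^T$, over all $b$. Let $V_j$ be their span. Then $\{0\}=V_0\subseteq\dots\subseteq V_J$ and $\dim V_j\le k_j$. Write $S_j=S^{(m_j)}$ and $G_b=G^{(r_{b,J})}$.

The algorithm never sees the generators themselves. However,
$$m_jr_{b,j}\le\frac{800\Lambda^2q}{\eta^22^j}\cdot5\Lambda\tau_b2^j\le h\tau_b\qquad\text{and}\qquad r_{b,J}^2\le h\tau_b.$$
So it knows $S_jz$ for every generator $z$ of stage $j$, and it knows $G_bX_bG_b^T$. In Algorithm 5.1, each column of $E_j$ is represented by its coefficients as a combination of the generators of stage $j$.

**Algorithm 5.1** Query algorithm for ST

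1. Let $F_0$ be the empty matrix.
2. For $j=1,\dots,J$, find $E_j$ with columns in $V_j$ such that $S_jE_j$ is an orthonormal basis of the orthogonal complement of $S_jV_{j-1}$ in $S_jV_j$. Set $F_j=[F_{j-1},E_j]$.
3. For each $b$, compute $K_b=(S_JF_J)^+S_JX_bG_b^T$.
4. Return $Y_b=K_b(G_bX_bG_b^T)^+K_b^T$, or $Y_b=0$ if $r_{b,J}=0$.

### 5.2 Analysis

We first show that every prefix of the computed basis is close to the same prefix of one orthonormal basis, with the accuracy of its own stage.

**Lemma 5.1** *Suppose that $|\langle S_ju,S_jv\rangle-\langle u,v\rangle|\le\delta_j\|u\|\|v\|$ for all $j$ and all $u,v\in V_j$. Then each $F_j$ is a basis of $V_j$. Moreover, there is a matrix $Q$ with orthonormal columns whose first $\dim V_j$ columns, denoted $Q_j$, satisfy $\|F_j-Q_j\|\le\eta2^j/2$ for every $j$.*

*Proof.* The map $S_j$ is injective on $V_j$, which gives the first claim.

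Fix $j$, write $\delta=\delta_j\le1/12$, and let $\Pi$ be the orthogonal projector onto $V_{j-1}$. For a unit vector $y$ we have $\|S_jE_jy\|=1$, so
$$(1+\delta)^{-1}\le\|E_jy\|^2\le(1-\delta)^{-1}.$$
For $u\in V_{j-1}$ we have $\langle S_ju,S_jE_jy\rangle=0$. Hence $\|\Pi E_jy\|\le\delta\|E_jy\|$, and so $\|\Pi E_j\|\le2\delta$. It also follows that
$$1-\delta=\frac{1-\delta^2}{1+\delta}\le\|(I-\Pi)E_jy\|^2\le\frac1{1-\delta}.$$
Thus all singular values of $(I-\Pi)E_j$ are within $\delta$ of 1. Replacing them by 1 gives a matrix $O_j$ with orthonormal columns in $V_j\cap V_{j-1}^\perp$, and $\|E_j-O_j\|\le3\delta_j$.

The spaces $V_j\cap V_{j-1}^\perp$ are mutually orthogonal. So $Q=[O_1,\dots,O_J]$ has orthonormal columns, and $\|F_j-Q_j\|\le\sum_{i\le j}3\delta_i\le6\delta_j=\eta2^j/2$. □

**Theorem 5.1** *With probability at least $9/10$, Algorithm 5.1 returns PSD matrices $Y_b$ of order $\ell\le\min\{d,k_J\}$, and there is one $Q\in\mathbb R^{d\times\ell}$ with orthonormal columns such that $\|X_b-QY_bQ^T\|\le11J\eta$ for all $b$.*

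*Proof.* Let $X_{b,j}=X_b\langle G^{(r_{b,j})}\rangle$, or $0$ if $r_{b,j}=0$. We first claim that
$$0\preceq X_b-X_{b,j}\preceq2^{-j}I.\tag{2}$$
If $r_{b,j}=0$, this holds because $\tau_b\le2^{-j}$. Otherwise, take $\lambda=2^{-j}$ in Lemma 3.2. The matrix $M$ there has $\|M\|\le1$ and $\|M\|_F^2\le\tau_b2^j$. By Lemma 3.1 with $\delta=1/2$, inequality (2) fails with probability at most $\beta$.

Now fix $G$. This fixes the spaces $V_j$, and $S$ is independent of them. Apply Lemma 3.1 to an orthonormal basis of $V_j$, noting that $k_j/\delta_j=60\Lambda q/\eta$. The hypothesis of Lemma 5.1 fails at stage $j$ with probability at most $\beta$. In total there are at most $J(P+1)$ bad events, so with probability $9/10$ none occurs. Assume this, and take $Q$ from Lemma 5.1.

Since $S_J$ is injective on $V_J$, we have $F_JK_b=X_bG_b^T$, and therefore $F_JY_bF_J^T=X_{b,J}$. The layer $X_{b,j}-X_{b,j-1}$ is symmetric with range in $V_j$, so it equals $F_jZ_jF_j^T$ for a unique matrix $Z_j$. As $X_{b,0}=0$, the matrix $Y_b$ is the sum of the $Z_j$, each padded with zeros.

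By (2), layer $j$ is a difference of two PSD matrices of norm at most $2^{1-j}$, so its norm is at most $2^{1-j}$. The singular values of $F_j$ lie in $[1/2,3/2]$. Hence $\|Z_j\|\le8\cdot2^{-j}$, and
$$\|F_jZ_jF_j^T-Q_jZ_jQ_j^T\|\le\|F_j-Q_j\|\,\|Z_j\|\,(\|F_j\|+1)\le\frac{\eta2^j}2\cdot\frac8{2^j}\cdot\frac52=10\eta.$$
Summing over $j$ gives $\|X_{b,J}-QY_bQ^T\|\le10J\eta$. Adding (2) for $j=J$ completes the proof. □

## 6. DYADIC INTERVALS WITH SHRINKING SKETCHES

### 6.1 Algorithm Description

**High Level Ideas.** Locating the start of the window to accuracy $\varepsilon$ takes about $1/\varepsilon$ blocks. A full staircase for each would cost $\varepsilon^{-3}$. Instead, we let sketches shrink as they age. Among blocks of equal mass, the $u$-th most recent one carries at most a $1/u$ fraction of any window containing it. By Theorem 5.1 it needs only area $h/u$, and these areas form a harmonic sum. We use dyadic intervals as in [4, 25], measured by mass.

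**Data Structure.** Let $J$ be the smallest positive integer with $(2+22J(J+1))2^{-J}\le\varepsilon$. Use the parameters of Section 5, and let $U=2/\eta$. Suppose the windows of interest have mass in $[w_{\min},w_{\max}]$. This range is $[N,NR]$ for sequence-based windows and $[1,NR]$ for nonempty time-based windows.

Place the rows consecutively on the real line, giving row $a$ a half-open interval $I_a$ of length $\|a\|^2$. For an interval $I$ covered by rows, let
$$X(I)=\sum_a\frac{|I\cap I_a|}{\|a\|^2}\,a^Ta.$$
This matrix is PSD, is additive in $I$, and has trace $|I|$.

A *block of level $e$* is an interval $[i2^e,(i+1)2^e)$, where $\lfloor\log_2\eta w_{\min}\rfloor\le e\le\lfloor\log_2w_{\max}\rfloor$. It is *complete* once rows cover it. The first incomplete block of a level is *active*. Each level retains:

- its active block, with a staircase of area $h$;
- its $U$ most recent complete blocks, the $u$-th of them with a staircase of area $h/u$.

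Each block records the timestamp and index of the row covering its left endpoint. This tells us whether a complete block lies inside the window.

**Algorithm 6.1** Update algorithm for DI-ST on a row $a$

1. Compute $Sa^T$ and $Ga^T$.
2. In each level, determine which blocks are retained once $I_a$ is appended. Drop the others, and give each new block a zero staircase.
3. Reduce each staircase to its new area.
4. To the staircase of each retained block $I$, add that of $a^Ta$ multiplied by $|I\cap I_a|/\|a\|^2$.

The area of a block never increases, so every stored entry is exact.

**Algorithm 6.2** Digest of the current window

1. Find the lowest level $e$ at which fewer than $U$ retained complete blocks lie inside the window.
2. Let $I^*$ be the union of these blocks, and let $\hat w=|I^*|$.
3. Split $I^*$ into maximal dyadic blocks. Return $\hat w$, the lengths of these blocks, and their staircases divided by $\hat w$.

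To answer a query, run Algorithm 5.1 on the blocks of all $q$ digests together. For window $i$, return $B_i=(\hat w_i\sum_bY_b)^{1/2}$, where the sum is over the blocks of its digest.

### 6.2 Analysis

**Theorem 6.1** *DI-ST achieves (1) with probability at least $9/10$, with $\ell=\tilde O(1/\varepsilon)$. Let $\Gamma=\log(2w_{\max}/w_{\min})$. The sketch uses $\tilde O(\varepsilon^{-2}\Gamma)$ words, including its randomness, and has update time $O(\mathrm{nnz}(a))+\tilde O(\varepsilon^{-2}\Gamma)$. A digest has $\tilde O(\varepsilon^{-2})$ words, and a query takes $\tilde O(\varepsilon^{-3})$ arithmetic operations.*

*Proof.* Consider a window $A$ of mass $w$. The level $e$ exists, because at most one block of the top level fits in the window. If $e$ is the bottom level, then $2^e\le\eta w_{\min}\le\eta w$. Otherwise the window contains $U$ blocks of level $e-1$, and again $2^e\le\eta w$.

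Fewer than $U$ retained blocks of level $e$ lie in the window, so all complete blocks of level $e$ in the window are retained. Thus $I^*$ misses less than $2^e$ of the mass at each end, and
$$\|A^TA-X(I^*)\|\le w-\hat w\le2\eta w.$$

The interval $I^*$ consists of fewer than $2^{J+1}$ blocks of level $e$. It therefore splits into at most $2(J+1)$ maximal dyadic blocks. Let $I$ be one of them, and suppose it is the $u$-th most recent complete block of its level. The more recent complete blocks of that level also lie in $I^*$, so $u|I|\le\hat w<U2^e$. Hence $u<U$, and $I$ is retained with area $h/u\ge h|I|/\hat w$.

The matrices $X(I)/\hat w$ have traces $|I|/\hat w$, which sum to 1 within each digest. So the blocks of $q$ digests form a valid input to Algorithm 5.1. By Theorem 5.1, with probability $9/10$ a single $Q$ gives every window an error of at most
$$2\eta w+\hat w\cdot2(J+1)\cdot11J\eta\le\varepsilon w.$$

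There are $O(\Gamma+J)$ levels, each using $O(h\log h\log U)=\tilde O(\varepsilon^{-2})$ words. The matrices $S$ and $G$ are described by $O(D+h)$ words, and are applied to a row in time $O(\mathrm{nnz}(a)+D\log D+h)$. The rest of an update takes constant time per stored entry. Stage $j$ of a query takes $O(m_jk_j^2)=\tilde O(2^j\varepsilon^{-2})$ operations, and the remaining steps involve matrices of order $\tilde O(1/\varepsilon)$. □

If the rows are integer vectors, every entry is a rational number of $O(\log(dNR/\varepsilon))$ bits, because a block contains at most two partial rows. Theorem 1.1 follows from Theorem 4.2, Theorem 6.1 and DS-FD, which satisfies (1) with $Q=I$.

We now return to change detection.

**Corollary 6.1** *Let $C_i=A_i^TA_i/\|A_i\|_F^2$ for two windows, and let $\Pi_i$ project onto the top $k$ eigenvectors of $C_i$. With probability $9/10$ each, DI-ST estimates:*

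1. *all eigenvalues of $C_1$, $C_2$ and $C_1-C_2$, to within $O(\varepsilon)$;*
2. *the cosines of all principal angles between the ranges of $\Pi_1$ and $\Pi_2$, to within $O(\varepsilon/\gamma)$;*
3. *the anomaly score $1-\|a\Pi_1\|^2$ of a given unit row $a$, to within $O(\varepsilon/\gamma)$.*

*Here $\gamma$ is a lower bound on the gaps $\lambda_k(C_i)-\lambda_{k+1}(C_i)$.*

*Proof.* Let $\hat C_i=B_i^TB_i/\hat w_i$. Then $\|C_i-Q\hat C_iQ^T\|=O(\varepsilon)$. Part 1 follows from Weyl's inequality, after padding the computed spectra with zeros.

For the other parts we may assume that $\gamma$ is a large multiple of $\varepsilon$. Let $\hat\Pi_i$ be the top-$k$ projector of $\hat C_i$. The Davis–Kahan theorem gives $\|\Pi_i-Q\hat\Pi_iQ^T\|=O(\varepsilon/\gamma)$. The cosines are the top $k$ singular values of $\Pi_1\Pi_2$, so we return those of $\hat\Pi_1\hat\Pi_2$. For part 3, use a staircase of $a^Ta$ of area $h$ as the second digest, and note that $\|a\Pi_1\|^2=\|\Pi_1a^Ta\Pi_1\|$. □

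Taking medians over $O(\log(1/\delta))$ independent copies reduces the failure probability of these estimates to $\delta$.

## 7. CONCLUSION

Spectral queries over sliding windows have a threshold at $d\approx1/\varepsilon$. Below it, estimating one eigenvalue is as hard as maintaining the explicit sketch. Above it, the joint structure of several windows can be recovered with a number of words independent of $d$.

Two questions remain. The logarithmic factors in DI-ST are large, with each level using $O(\varepsilon^{-2}\log^{12}(1/\varepsilon))$ words, and we have not evaluated it experimentally. Can they be removed? Also, two-party arguments cannot pass the factor 2 in Theorem 4.1, since adding the two players' top eigenvalues gives a 2-approximation. Does every constant factor require $\Omega(d^2)$ bits?

## APPENDIX

## A. PROOF OF LEMMA 3.1

Let $M'=CM$. Expanding the squares and using 4-wise independence gives
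$$\mathbf E\|M'^TM'-M^TM\|_F^2\le2k^2/D,\qquad\mathbf E\big(\|M'\|_F^2-\|M\|_F^2\big)^2\le2k^2/D.$$
By Markov's inequality, except with probability $\beta/2$, we have $\|M'^TM'-M^TM\|\le\delta/2$ and $\|M'\|_F^2\le2k$. Fix such a $C$. In particular, $\|M'\|^2\le2$.

Each row $y$ of $H\Sigma M'$ is a randomly signed sum of the rows of $M'$. The vector Hoeffding inequality [18] gives $\Pr[\|y\|^2>z]\le2e^{-z/(4k)}$. So, except with probability $\beta/4$, all $D$ rows satisfy $\|y\|^2\le b$, where $b=4k\ln(8D/\beta)$. Fix such a $\Sigma$.

For a uniformly sampled row $y$, the matrix $y^Ty-M'^TM'$ has mean zero, norm at most $b$, and second moment of norm at most $2b$. It is supported on the row space of $M'$, which has dimension at most $D$. By the matrix Bernstein inequality [23], the average of $m$ independent copies has norm above $\delta/2$ with probability at most
$$2D\exp\left(-\frac{m\delta^2/8}{2b+b\delta/6}\right)\le2D\exp\left(-\frac{m\delta^2}{18b}\right)\le\frac\beta4.\qquad\square$$

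## B. PROOFS OF THE LOWER BOUNDS

We measure information in nats and use two standard facts.

**(F1)** If $v$ is a uniform unit vector in $\mathbb R^m$, then $\mathbf Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(2m)}$ for all $u$. Consequently, the inner product $\rho$ of two independent such vectors satisfies $\Pr[|\rho|>z]\le2e^{-mz^2/2}$, and $\mathbf Ee^{a\rho^2}\le(1-2a/m)^{-1/2}$ for $0\le a<m/2$.

**(F2)** For $n\ge m$, the singular values of a standard Gaussian $n\times m$ matrix lie in $\sqrt n\pm2\sqrt m$, except with probability $2e^{-m/2}$ [11].

### B.1 Proof of Lemma 4.1

Set $\zeta=10^{-5}\alpha$, $K=\zeta^2m$ and $c=10^{-4}\alpha^2\zeta^2$. For large $n$ we have $m\ge\alpha n/2$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, which is the law of $x=Wv$.

**Step 1: information about the hidden vector.** Let $O$ be an independent uniformly random $m\times m$ orthogonal matrix. Given $O$, the columns $x_1,\dots,x_m$ of $WO$ are independent. Hence
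$$\sum_jI(x_j;M\mid O)\le I(W;M).$$
Since $O$ is independent of $M$, each term equals $I(x_j,O;M)$, which is at least $I(x_j;M)=I(x;M)$. Therefore $I(x;M)\le cn^2/m$.

**Step 2: truncation.** Let $f_M$ be the conditional density of $x$ given $M$, with respect to $\mu$. Then $\mathbf E\ln f_M(x)=I(x;M)$. Since $z\ln z\ge-1$, the positive part of $\ln f_M(x)$ has expectation at most $I(x;M)+1$. Thus
$$\Pr[f_M(x)>e^K]\le\frac{cn^2/m+1}{K}\le4\cdot10^{-4}+o(1).$$

Call $W$ *regular* if $\|W\|^2\le4n$ and $\|W\|_F^2\le(1+\zeta)nm$. Let $\mathcal G$ be the event that $W$ is regular, $f_M(x)\le e^K$ and $\|x\|^2\ge(1-\zeta)n$. By (F2) and the law of large numbers, $\Pr[\mathcal G]\ge0.999$ for large $n$.

Let $g_M$ be the density of the measure $\Pr[x\in\cdot\,,\ \mathcal G\mid M]$ with respect to $\mu$. Then $g_M\le\min\{f_M,e^K\}$, and $g_M(y)=0$ when $\|y\|^2<(1-\zeta)n$.

In the planted case, given $M$ and $v'$, the vector $W'v'$ has density $f_M$, and the rest of $W'$ is independent Gaussian. So the likelihood ratio of the planted law of $(M,W')$ to the null law is
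$$\mathcal L=\mathbf E_{v'}f_M(W'v').$$
Define $\tilde{\mathcal L}=\mathbf E_{v'}g_M(W'v')\le\mathcal L$, and write $\mathbf E_0$ for expectation under the null law. Then $\mathbf E_0\tilde{\mathcal L}=\Pr[\mathcal G]\ge0.999$.

Taking two independent copies of $v'$, with inner product $\rho$, gives
$$\mathbf E_0\tilde{\mathcal L}^2=\mathbf E_M\mathbf E_\rho\,\Phi_M(\rho),\qquad\Phi_M(\rho)=\mathbf E[g_M(y)g_M(y')].$$
Here $y,y'$ are standard Gaussian vectors with coordinatewise correlation $\rho$. We now fix $M$ and drop it from the subscripts.

**Step 3: large correlations.** We always have $\Phi(\rho)\le e^K\int g\,d\mu\le e^K$. By (F1), the values $|\rho|>2\zeta$ contribute at most $2e^{K-2\zeta^2m}=2e^{-\zeta^2m}$ to the second moment.

**Step 4: small correlations.** We claim that
$$\Phi(\rho)\le e^{7\zeta n\rho^2}\qquad\text{for }|\rho|\le2\zeta.\tag{3}$$
This is clear for $\rho=0$. Otherwise let $t=\rho/(1-\rho^2)$, so that $|t|\le3\zeta$. The density of $(y,y')$ with respect to $\mu\otimes\mu$ is
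$$(1-\rho^2)^{-n/2}\exp\Big(t\langle y,y'\rangle-\tfrac{\rho t}2\big(\|y\|^2+\|y'\|^2\big)\Big).$$
Using $-\ln(1-\rho^2)\le\rho t$ and the norm bound on the support of $g$, we get
$$\Phi(\rho)\le e^{-(1/2-\zeta)n\rho t}\iint g(y)g(y')e^{t\langle y,y'\rangle}\,d\mu(y')\,d\mu(y).\tag{4}$$

For the inner integral we use the form $x=Wv$. Drop every condition in $\mathcal G$ except regularity, and average over $v$, which is independent of $(W,M)$. By (F1),
$$\int g(y')e^{t\langle y,y'\rangle}d\mu(y')=\mathbf E\big[\mathbf 1_{\mathcal G}\,e^{t\langle W^Ty,v\rangle}\mid M\big]\le\mathbf E\big[\mathbf 1_{W\text{ regular}}\,e^{\psi_W(y)}\mid M\big],$$
where $\psi_W(y)=t^2\|W^Ty\|^2/(2m)$.

For the outer integral we use the bound $g\le e^K$. Fix a regular $W$ with singular values $\sigma_i$, and let $p=\zeta m/(4nt^2)$. Then $p\ge\alpha/(72\zeta)>1$ and $pt^2\sigma_i^2/m\le\zeta$. Hölder's inequality for the measure $g\,d\mu$, whose mass is at most 1, gives
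$$\int ge^{\psi_W}d\mu\le\Big(e^K\!\int e^{p\psi_W}d\mu\Big)^{1/p}=e^{K/p}\prod_i\Big(1-\frac{pt^2\sigma_i^2}m\Big)^{-1/(2p)}.$$
Now $K/p=4\zeta nt^2$, and $-\ln(1-z)\le(1+\zeta)z$ for $0\le z\le\zeta$. Since $\sum_i\sigma_i^2\le(1+\zeta)nm$, the right side is at most $\exp\big((4\zeta+(1+\zeta)^2/2)\,nt^2\big)$.

This bound holds for every regular $W$, so it also bounds the double integral in (4). As $\rho t\ge(1-4\zeta^2)t^2$, the leading terms cancel:
$$\ln\Phi(\rho)\le nt^2\Big(4\zeta+\frac{(1+\zeta)^2}2-\Big(\frac12-\zeta\Big)(1-4\zeta^2)\Big)\le(6\zeta+3\zeta^2)nt^2\le7\zeta n\rho^2.$$
This proves (3).

**Step 5: conclusion.** By Steps 3 and 4 and (F1), for large $n$,
$$\mathbf E_0\tilde{\mathcal L}^2\le(1-28\zeta/\alpha)^{-1/2}+2e^{-\zeta^2m}\le1.001.$$
Hence $\mathbf E_0(1-\tilde{\mathcal L})^2\le0.003$. The total variation distance is
$$\mathbf E_0(1-\mathcal L)_+\le\mathbf E_0(1-\tilde{\mathcal L})_+\le\sqrt{0.003}<1/10.\qquad\square$$

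### B.2 Proof of Theorem 4.1

Let $\Pi$ and $\Pi'$ be the projectors onto the column spaces of $W$ and $W'$. In the planted case these spaces share a vector, so $\lambda_1(\Pi+\Pi')=2$. In the null case, $\|\Pi W'\|$ is distributed as the norm of an $m\times m$ Gaussian matrix. By (F2), with probability $1-o(1)$,
$$\lambda_1(\Pi+\Pi')\le1+\|\Pi\Pi'\|\le1+\frac{\|\Pi W'\|}{\sigma_{\min}(W')}\le1+\frac{3\sqrt m}{\sqrt n-2\sqrt m}\le1+4\sqrt\alpha.\tag{5}$$

Take $n=d$, and choose $\alpha\le1/100$ with $(2-\gamma)(1+4\sqrt\alpha)<2$. Alice feeds the algorithm an orthonormal basis of her column space. She sends the memory state to Bob, who continues with a basis of his. The output distinguishes the two cases with advantage $1/3-o(1)>1/10$.

Let $M$ consist of the state and the random string. If the state has $s$ bits, then $I(W;M)\le s$. Lemma 4.1 therefore gives $s>cd^2$. □

### B.3 Proof of Theorem 4.2

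We use the chain-rule argument familiar from augmented indexing [16], with geometric weights as in [10]. Work in the first $n=\min\{d,\lfloor1/(20\varepsilon)\rfloor\}$ coordinates. Let $\alpha=1/100$, $m=\lfloor\alpha n\rfloor$ and $\theta=10\varepsilon n\le1/2$. Define weights $z_i=z_1(1-\theta)^{i-1}$ for $1\le i\le L$. The values of $z_1$ and $L$ are chosen below.

**The reduction.** Alice draws independent Gaussian matrices $W_1,\dots,W_L$, with column space projectors $\Pi_1,\dots,\Pi_L$. She feeds the algorithm $L$ segments in order, where segment $i$ has covariance matrix $z_i\Pi_i$.

Suppose the resulting memory state has $s$ bits. Let $M_i$ consist of this state, the random string, and $W_{i+1},\dots,W_L$. By independence and the chain rule, $\sum_iI(W_i;M_i)\le s$. Fix an index $i$ with $I(W_i;M_i)\le s/L$.

Bob receives $M_i$ and a matrix $W'$ that is null or planted with respect to $W_i$. He appends rows with covariance matrix
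$$T_i=\frac{z_i}\theta I_n-\sum_{j>i}z_j\Pi_j+z_i\Pi',$$
and lets exactly the segments before $i$ expire. The matrix $T_i$ is PSD because $\sum_{j>i}z_j\le z_i/\theta$. Its trace lies in $[z_i/(20\varepsilon),\,z_i/(5\varepsilon)]$. The window now satisfies
$$A^TA=\frac{z_i}\theta I_n+z_i(\Pi_i+\Pi'),\qquad\|A\|_F^2=\frac{z_i}{10\varepsilon}+2mz_i\le\frac{z_i}{5\varepsilon}.$$

The algorithm thus estimates $\lambda_1(\Pi_i+\Pi')$ to within $0.2$. This eigenvalue is 2 in the planted case. By (5), it is at most $1.4$ in the null case, except with probability $o(1)$. So Bob distinguishes the cases with advantage above $1/10$, and Lemma 4.1 gives
$$s>cn^2L.\tag{6}$$

It remains to realize these covariance matrices by legal rows. By the Schur–Horn theorem, for every $k\ge n$, a PSD matrix of order $n$ and trace $\tau$ is the covariance matrix of $k$ rows, each of squared norm $\tau/k$.

**Sequence-based windows.** Let $L=\lfloor\ln R/(4\theta)\rfloor$, so that $(1-\theta)^L\ge e^{-2\theta L}\ge R^{-1/2}$. Give each segment $k=\lfloor N/(2L)\rfloor$ rows. The assumption $\varepsilon N\ge\ln R$ implies $k\ge n$. Set $z_1=kR/(2m)$. The rows of segment $i$ then have squared norm $r_i=z_im/k\in[\sqrt R/2,\,R/2]$.

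Bob uses $N-k(L-i+1)\in[N/2,N]$ rows, so the window starts exactly at segment $i$. His rows have squared norm
$$\Theta\Big(\frac{z_i}{\varepsilon N}\Big)=\Theta\Big(\frac{r_i}{\varepsilon mL}\Big)=\Theta\Big(\frac{r_i}{\ln R}\Big),$$
which lies in $[2,R/2]$ for large $R$. By (6), $s=\Omega((n/\varepsilon)\log R)$.

**Time-based windows.** Let $z_1=\varepsilon NR$ and $L=\lfloor\ln(\varepsilon NR)/(4\theta)\rfloor$, so that every $z_i$ is at least $\sqrt{\varepsilon NR}\ge\sqrt R$. Scale time so that $\Delta=L$. Segment $j$ arrives at time $j$, and Bob's rows arrive at time $i+L$.

Realize each covariance matrix of trace $\tau$ by $n+\lceil2\tau/R\rceil$ rows. Since $\tau\ge m\sqrt R$, their squared norms lie in $[2,R/2]$ for large $R$. Also $\ln(\varepsilon NR)\le2\varepsilon N$, which gives $Ln\le N/20$. The total number of rows is therefore at most
$$(L+1)(n+1)+\frac2R\Big(\frac{mz_1}\theta+\frac{z_1}{5\varepsilon}\Big)\le\frac N5+\frac N{500}+\frac{2N}5\le N.$$
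By (6), $s=\Omega((n/\varepsilon)\log\varepsilon NR)$.

In both cases $n/\varepsilon=\Theta(\min\{d/\varepsilon,\varepsilon^{-2}\})$, which proves the theorem. □

**Remark.** The eigenvalue gap and the norm constraints both have constant slack. The lower bound therefore also holds when the input entries are rounded to $O(\log(NR/\varepsilon))$ bits.
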